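# A Letter on a One-Step Proof of BIBS Stability for Gradient Learnings of In-Parameter-Linear Neural Architectures

Claude

*Autonomous unpublished manuscript*

*Abstract* — This letter gives a three-sentence proof of the bounded-input bounded-state (BIBS) theorem of Bukovsky, Dohnal, Benes, Ichiji, and Homma, under its original hypotheses and with the best constant. Only the steps at which the weight norm rises are examined, and at such a step the new norm bounds itself. No matrix products, geometric series, or trial radius are needed. The saving is large against the published proof but small against the folklore invariant-ball induction. The same argument also covers normalized gradient learning with several weights, where the original contraction hypothesis cannot hold.

## I. Introduction

Bounded-input bounded-state (BIBS) stability guarantees that bounded data cannot drive the weights of a learning system to infinity. Bukovsky et al. [1] studied it for in-parameter-linear nonlinear neural architectures (IPLNAs). Their main result, [1, Theorem 1], states that a time-variant linear weight update is BIBS stable if its matrices of dynamics have norms uniformly below one and its input gain is bounded.

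The known proofs of this fact and of its scalar counterparts are based on:

- unfolding the recursion and summing a geometric series, as in [1] and recently in [2, Lemma B.2];
- choosing a radius in advance, and then checking that the ball is invariant (folklore, cf. [3], [4]) or treating states inside and outside it separately, as in [5, Proposition 11] and [6, Proposition 2.1]; and
- the small-gain argument [7], which bounds the maximum over a finite horizon in terms of itself.

The purpose of this letter is to reduce the proof to a single update. Its two ingredients are classical. Absorbing a term into the left-hand side comes from the small-gain argument, which is the closest predecessor. Singling out the indices at which a sequence rises is familiar from the analysis of iterative methods, e.g., from Maingé [8]. No new principle is claimed, and none of the proofs below relies on a cited result.

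Vectors and matrices are set in bold. Unless stated otherwise, the norms are arbitrary, subject to $\|\mathbf{M}\mathbf{z}\|\le\|\mathbf{M}\|\,\|\mathbf{z}\|$.

## II. Background on IPLNAs and Their Weight Updates

***Definition 1*** (after [1]): An IPLNA has the output $\tilde y(k)=\mathbf{g}(k)^T\mathbf{w}(k)$ at sample $k$, where the feature vector $\mathbf{g}(k)\in\mathbb{R}^n$ does not depend on the weights $\mathbf{w}(k)\in\mathbb{R}^n$. □

With target $y(k)$, error $e(k)=y(k)-\tilde y(k)$, and learning rate $\eta(k)$, a gradient step on $\frac12e^2(k)$ reads

$$\mathbf{w}(k+1)=\mathbf{w}(k)+\eta(k)\,e(k)\,\mathbf{g}(k). \tag{1}$$

This is an instance of the weight-update system

$$\mathbf{w}(k+1)=\mathbf{A}(k)\mathbf{w}(k)+\mathbf{B}(k)\mathbf{u}(k),\qquad k\ge k_0, \tag{2}$$

with $\mathbf{A}=\mathbf{I}-\eta\,\mathbf{g}\mathbf{g}^T$, $\mathbf{B}=\eta$, and $\mathbf{u}=y\,\mathbf{g}$. Momentum rules take the form (2) with an extended state [1, Appendix]. Section III treats an arbitrary system (2).

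## III. BIBS Stability from a Single Step

***Definition 2:*** System (2) is BIBS stable if its state is bounded whenever its input is bounded. □

***Theorem 1*** ([1, Theorem 1]): Suppose that $\|\mathbf{A}(k)\|\le M_A<1$, $\|\mathbf{B}(k)\|\le M_B<\infty$, and $\|\mathbf{u}(k)\|\le L_u<\infty$ for all $k>k_0$. Then (2) is BIBS stable. Specifically, for every initial state and all $k>k_0$,

$$\|\mathbf{w}(k)\|\le\max\{\|\mathbf{w}(k_0+1)\|,\,K\},\qquad K=\frac{M_BL_u}{1-M_A}. \tag{3}$$

□

***Proof:*** If the norm rises at a step $k>k_0$, i.e., $\|\mathbf{w}(k)\|<\|\mathbf{w}(k+1)\|$, then (2) gives

$$\|\mathbf{w}(k+1)\|\le M_A\|\mathbf{w}(k+1)\|+M_BL_u. \tag{4}$$

This says that $\|\mathbf{w}(k+1)\|\le K$. Thus the norm never rises to a value above $K$, and (3) follows. ∎

**The initial step.** The hypotheses, as printed in [1], do not cover $k=k_0$, which is why $\mathbf{w}(k_0+1)$ appears in (3). The proof in [1] uses them at $k_0$ as well. In that case the argument above starts one step earlier and gives

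$$\|\mathbf{w}(k)\|\le\max\{\|\mathbf{w}(k_0)\|,\,K\}\le\|\mathbf{w}(k_0)\|+K,\qquad k\ge k_0, \tag{5}$$

uniformly over all admissible inputs. This contains the quantitative conclusion [1, (18), (19)], where the denominator $1-M_B$ is a misprint for $1-M_A$.

**Sharpness.** For the scalar system with $A=M_A$, $B=M_B$, $u=L_u$, and $w(k_0)=0$, the state tends to $K$. Hence $K$ cannot be lowered.

**Comparison.** All the known proofs use the triangle inequality. Tab. 1 lists what each needs in addition.

**Tab. 1:** Ingredients of the proofs of Theorem 1

| Proof | Auxiliary object | Remaining work |
|---|---|---|
| Unfolding [1] | Solution formula with matrix products | Derive the formula, bound the products, sum a series |
| Small gain | Maximum over a finite horizon | Separate the initial term, absorb, let the horizon grow |
| Inside/outside split | Threshold chosen in advance | Estimate both cases, combine them |
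| Invariant ball | Radius $R$ chosen in advance | Check the initial state, verify $M_AR+M_BL_u\le R$, induct |
| Rising step | None | Absorb once in (4), note that the other steps cannot raise the norm |

The shortest competitor is the invariant-ball proof. The present proof dispenses with the choice and verification of its radius, because $K$ is read off from (4). This is a modest gain in structure rather than in length: both proofs take a few lines, and the last sentence of the present one is still an induction, though without any calculation.

## IV. Connections to the Spectral Condition and ISS Stability

The two remaining results of [1] follow quickly. As in [1], the gain $\mathbf{B}(k)$ is assumed bounded by $M_B$ in this section.

***Corollary*** ([1, Corollary]): If the spectral radius of $\mathbf{A}(k)=\mathbf{I}-\eta(k)\mathbf{g}(k)\mathbf{g}(k)^T$ is at most $q<1$ for all $k>k_0$, then rule (1) is BIBS stable. □

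***Proof:*** Whether $\eta(k)$ is a scalar or a matrix,

$$\mathbf{A}(k)\mathbf{z}=\mathbf{z}\quad\text{whenever}\quad\mathbf{g}(k)^T\mathbf{z}=0. \tag{6}$$

For $n\ge2$, this makes 1 an eigenvalue, so the hypothesis forces $n=1$. The spectral radius is then $|A(k)|$, and Theorem 1 applies with $M_A=q$. ∎

***Definition 3*** (cf. [4]): System (2) is input-to-state stable (ISS) if, for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal{K}_\infty$, every solution satisfies

$$\|\mathbf{w}(k+1)\|\le\beta(\|\mathbf{w}(k_0)\|,k-k_0)+\gamma(U),\qquad k\ge k_0,$$

where $U=\sup_{i\ge k_0}\|\mathbf{u}(i)\|$. □

***Theorem 2*** ([1, Theorem 2]): If $\|\mathbf{A}(k)\|\le q<1$ for all $k>k_0$, then (2) is ISS. □

***Proof:*** We use the standard shift by the fixed point. Enlarging the constants if necessary, assume $q>0$ and $M_B>0$, and put $K=M_BU/(1-q)$. For $k>k_0$, (2) gives

$$\|\mathbf{w}(k+1)\|-K\le q\,\big(\|\mathbf{w}(k)\|-K\big).$$

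Hence $\|\mathbf{w}(k+1)\|\le q^{k-k_0}\|\mathbf{w}(k_0+1)\|+K$ for $k\ge k_0$. Also, $\|\mathbf{w}(k_0+1)\|\le\|\mathbf{A}(k_0)\|\,\|\mathbf{w}(k_0)\|+M_BU$. We may therefore take

$$\beta(r,t)=\big(1+\|\mathbf{A}(k_0)\|\big)\,q^t\,r,\qquad\gamma(U)=M_BU\Big(1+\frac1{1-q}\Big).\quad\blacksquare$$

## V. Consequences for Learning with Several Weights

By (6), rule (1) has $\|\mathbf{A}(k)\|\ge1$ as soon as $n\ge2$. Thus, Theorem 1 does not apply to it sample by sample.

The non-strict conditions [1, (25), (26)], which bound the norms of $\mathbf{A}(k)$ or of their products by 1, do not ensure boundedness. To see this, take $n=2$, $\eta=y=1$, and $\mathbf{w}(k_0)=\mathbf{0}$, and recursively choose $\mathbf{g}(k)$ to be a unit vector orthogonal to $\mathbf{w}(k)$. This defines a bounded data sequence for which every $\mathbf{A}(k)$ is an orthogonal projection. However, $\mathbf{w}(k+1)=\mathbf{w}(k)+\mathbf{g}(k)$, so $\|\mathbf{w}(k)\|_2^2=k-k_0$. This is the known phenomenon of parameter drift [9].

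The classical remedy is persistent excitation, under which boundedness is well known; see, e.g., [10]. Examining rising windows in place of rising steps proves it directly, without first establishing a contraction.

***Theorem 3:*** Consider rule (1) in the Euclidean norm, with scalar rates $\eta(k)\ge0$ such that $\eta(k)\|\mathbf{g}(k)\|^2\le\mu<2$. Divide the indices $k\ge k_0$ into consecutive windows of $p$ samples. Suppose that there are $\alpha>0$ and $Y\ge0$ such that every window $W$ satisfies

$$\sum_{i\in W}\eta(i)\,\mathbf{g}(i)\mathbf{g}(i)^T\succeq\alpha\mathbf{I},\qquad\sum_{i\in W}\eta(i)\,y^2(i)\le Y^2. \tag{7}$$

Then, for all $k\ge k_0$,

$$\|\mathbf{w}(k)\|^2\le\max\{\|\mathbf{w}(k_0)\|^2,K_p^2\}+\frac{Y^2}{2-\mu},\qquad K_p=\frac{Y}{\sqrt\alpha}\left(1+\frac{2(1+p\mu)}{2-\mu}\right). \tag{8}$$

□

The proof is in the Appendix. For the normalized rate $\eta=\mu/(\|\mathbf{g}\|^2+\varepsilon)$ with $0<\mu<2$ and $\varepsilon>0$, the rate condition holds automatically. If also $|y(k)|\le L_y$, one may take $Y^2=p\mu L_y^2/\varepsilon$, so only the first condition in (7) needs monitoring.

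## VI. Conclusions

The BIBS theorem of [1] follows, with the optimal constant, from one inequality applied at the steps where the weight norm rises. This replaces the unfolding proof and slightly streamlines the folklore ones. For rule (1) with two or more weights, the contraction hypothesis fails, but the same reasoning over windows gives an explicit bound under persistent excitation.

## Appendix

***Proof of Theorem 3:*** Multiplying $\mathbf{g}(i)$, $y(i)$, and $e(i)$ by $\sqrt{\eta(i)}$, we may assume that $\eta=1$ and $\|\mathbf{g}(i)\|^2\le\mu$. Since $\mathbf{g}(i)^T\mathbf{w}(i)=y(i)-e(i)$, squaring (1) gives the usual error-energy estimate (cf. [11])

$$\|\mathbf{w}(i+1)\|^2-\|\mathbf{w}(i)\|^2\le2e(i)y(i)-(2-\mu)e^2(i)\le\frac{y^2(i)}{2-\mu}. \tag{9}$$

Suppose that the norm rises over a window $W=\{s,\dots,t-1\}$, i.e., $\|\mathbf{w}(s)\|<\|\mathbf{w}(t)\|$, and put $E=\big(\sum_{i\in W}e^2(i)\big)^{1/2}$. Summing the first inequality in (9) over $W$ and applying the Cauchy–Schwarz inequality gives $0<2EY-(2-\mu)E^2$. Hence

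$$E\le\frac{2Y}{2-\mu}. \tag{10}$$

For each $i\in W$, rule (1) yields

$$\mathbf{g}(i)^T\mathbf{w}(t)=y(i)-e(i)+\sum_{j=i}^{t-1}e(j)\,\mathbf{g}(i)^T\mathbf{g}(j),$$

where the last sum is at most $\mu\sqrt p\,E$ in absolute value. By (7) and the triangle inequality in $\mathbb{R}^p$,

$$\sqrt\alpha\,\|\mathbf{w}(t)\|\le\Big(\sum_{i\in W}\big(\mathbf{g}(i)^T\mathbf{w}(t)\big)^2\Big)^{1/2}\le Y+(1+p\mu)E.$$

Together with (10), this gives $\|\mathbf{w}(t)\|\le K_p$.

Thus, along the window boundaries, the norm never rises to a value above $K_p$, so it is at most $\max\{\|\mathbf{w}(k_0)\|,K_p\}$ at every boundary. Inside a window, (9) shows that the squared norm exceeds its value at the start of the window by at most $Y^2/(2-\mu)$. This proves (8). ∎
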